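\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\begin{document}

\title{A Short Proof of the Resilience Conditions for Linear Systems with Memoryless Controllers, and a Correction for Controllers with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

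\begin{abstract}
A linear system with bounded inputs is resilient if it can reach any target from any state while some of its actuators produce arbitrary admissible inputs. Bouvier and Ornik characterized resilience and resilient stabilizability using H\'ajek's duality theorems and Brammer's controllability conditions. We give a short, constructive and self-contained proof of both characterizations in the setting of those duality theorems, where the controller is memoryless and the arrival time does not depend on the undesirable input. Its key step is an average of Cayley--Hamilton identities. A separate argument removes the restriction on the arrival time. The restriction on memory cannot be removed: under the original wording of the definition, which permits memory, a three-dimensional example shows that the rank condition is not necessary. We prove a corrected necessary and sufficient condition for that case.
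\end{abstract}

\section{Introduction}

When a spacecraft thruster starts firing on its own, the remaining thrusters must both counteract it and complete the mission. Bouvier and Ornik \cite{BO} asked which linear systems can do so after such a \emph{partial loss of control authority}. Their main result, Theorem~6 of \cite{BO} together with its stabilizability version Theorem~4, answers with conditions on the eigenvalues of the system and on the control that is left once every undesirable input has been canceled.

The proof in \cite{BO} imports two duality theorems of H\'ajek \cite{Hajek} and two controllability conditions of Brammer \cite{Brammer}. It connects them through a change of basis, a system of doubled dimension, and a separate treatment of the case where no control is left. The shortest alternative we know replaces Brammer's conditions by the textbook criterion for bounded controllability \cite{LeeMarkus,SontagBook}, recalled in \cite{Network}. The usual proofs of this criterion combine the convex geometry of reachable sets with a study of $e^{At}$ for large times, through Jordan blocks or exponential polynomials. H\'ajek's theorems are then still needed.

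This work makes three contributions. The first and principal one is a proof that uses none of these tools, in the setting that the original argument addresses: memoryless controllers and an arrival time independent of the undesirable input. It needs the Cayley--Hamilton theorem, a Gramian, and the differentiation of an integral. It also produces the controller and a bound on the arrival time. Second, we extend the result to arrival times that depend on the undesirable input, as in the later definition of \cite{Network}. Third, we consider controllers with memory, which Definition~2 of \cite{BO} permits. \emph{Under that literal reading, the necessity claims of Theorems~4 and~6 of \cite{BO} are false.} We give a counterexample and prove the correct condition.

Several ingredients come from earlier work. Canceling an opponent through a Minkowski difference is due to Pontryagin \cite{Pontryagin}, and our necessity argument in Section~\ref{sec:stab} is a direct proof of a special case of H\'ajek's duality. An algebraic approach to bounded controllability was introduced by Sontag \cite{Sontag84}. We cite this note from memory, and credit to it the idea of using polynomial relations with small coefficients. Superposing delayed and scaled copies of one command is familiar from input shaping \cite{Shaping}. We have not seen elsewhere the averaging that yields such a relation in Lemma~\ref{lem:avg}. Finally, Subbotin \cite{Subbotin} disproved H\'ajek's conjecture that capture at a fixed time can always be achieved without memory. Our counterexample is an instance of the same phenomenon.

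Sections~\ref{sec:problem} and~\ref{sec:background} give the definitions and a few elementary facts. Sections~\ref{sec:stab} and~\ref{sec:reach} contain the short proof, which uses nothing that comes after them. Sections~\ref{sec:free} and~\ref{sec:memory} treat variable arrival times and memory.

\textit{Notation:} The spectrum of $A$ is $\lambda(A)$, and a condition on $Re(\lambda(A))$ applies to every eigenvalue. We write $\cC(A,Z):=[Z\ AZ\ \cdots\ A^{n-1}Z]$. The measurable signals from $[0,\infty)$ to a set $\mathcal{S}$ form $\mathcal{F}(\mathcal{S})$. The symbol $\oplus$ denotes Minkowski addition, and $\Span(\emptyset):=\{0\}$.

\section{Problem Statement}\label{sec:problem}

We study the malfunctioning system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t)+Cw(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
with constant real matrices, control $u(t)\in\cU:=[-1,1]^m$, and undesirable input $w(t)\in\cW:=[-1,1]^p$.

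\begin{defn}
A \emph{controller} is a map $w\mapsto u$ from $\mathcal{F}(\cW)$ to $\mathcal{F}(\cU)$. It is \emph{causal} if $u(t)$ is determined by the restriction of $w$ to $[0,t]$, and \emph{memoryless} if $u(t)=\sigma(t,w(t))$ for some function $\sigma$. It \emph{steers} $x_0$ to $x_{tg}$ if for each $w$ there is an arrival time $T\geq0$ with $x(T)=x_{tg}$.
\end{defn}

\begin{defn}
System \eqref{eq:sys} is \emph{resiliently stabilizable} (resp.\ \emph{resilient}) if each $x_0$ can be steered to $0$ (resp.\ to each $x_{tg}\in\R^n$). The controller may depend on $x_0$ and $x_{tg}$.
\end{defn}

These notions have been used in three settings, listed from the most to the least restrictive.
\begin{itemize}
\item[(H)] The controller is memoryless and $T$ does not depend on $w$. This is the setting of the duality theorems behind the original proof \cite[Theorems~1 and~5]{BO}, in which $T$ is fixed and $Bu(t)=z(t)-Cw(t)$ for a fixed signal $z$.
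\item[(M)] The controller is memoryless and $T$ may depend on $w$ \cite[Definition~2]{Network}.
\item[(C)] The controller is causal and $T$ may depend on $w$ \cite[Definition~2]{BO}.
\end{itemize}

\begin{prob}\label{prob:main}
Prove the conditions of \cite{BO} in setting (H) from first principles.
\end{prob}

\begin{prob}\label{prob:other}
Find the necessary and sufficient conditions in settings (M) and (C).
\end{prob}

\section{Background Results}\label{sec:background}

The solutions of \eqref{eq:sys} satisfy
\begin{equation}\label{eq:voc}
e^{-AT}x(T)=x_0+\int_0^T e^{-At}\big(Bu(t)+Cw(t)\big)\,dt .
\end{equation}
As in \cite{BO}, the control left after cancellation is
\[
\cZ:=\{z\in\R^n: z-Cw\in B\cU\ \text{for all}\ w\in\cW\}.
\]
This set is convex and symmetric, since $B\cU$ is convex and both $B\cU$ and $\cW$ are symmetric. Let the columns of $Z$ be a basis of $\Span(\cZ)$ chosen in $\cZ$, with $Z:=0$ if $\cZ\subseteq\{0\}$. If $\cZ\neq\emptyset$, then $Z\eta\in\cZ$ whenever $\|\eta\|_1\leq1$. The subspace $\cV:=\Image(\cC(A,Z))$ does not depend on the basis. It contains $\cZ$ and is invariant under $A$ by the Cayley--Hamilton theorem.

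A linear map from a polytope onto its image has a continuous right inverse: triangulate the image, lift the vertices, and interpolate. We fix a continuous $\rho:B\cU\to\cU$ with $B\rho(y)=y$.

The statements of \cite{BO} include the following condition:
\begin{equation}\label{eq:eig}
\text{no real eigenvector $v$ of $A^\top$ has $v^\top z\leq0$ for all $z\in\cZ$.}
\end{equation}
It follows from $\rank(\cC(A,Z))=n$. Indeed, such a $v$ would satisfy $v^\top Z=0$ by symmetry, and hence $v^\top\cC(A,Z)=0$. We keep \eqref{eq:eig} in the statements, but need not mention it in the proofs.

\section{Resilient Stabilizability}\label{sec:stab}

The idea is to split one large correction of the state into many small ones. The following lemma does the splitting.

\begin{lem}\label{lem:avg}
Let $M\in\R^{n\times n}$ be invertible with all eigenvalues of modulus at most $1$. For each integer $N\geq1$ there are real numbers $\kappa_1,\dots,\kappa_{nN}$ such that
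\[
I_n=\sum_{k=1}^{nN}\kappa_kM^{-k}\qquad\text{and}\qquad|\kappa_k|\leq\frac{2^n}{N}.
\]
\end{lem}
\begin{proof}
The characteristic polynomial of $M^j$ has its roots in the closed unit disk. Hence the Cayley--Hamilton identity for $M^j$, multiplied by $M^{-nj}$, reads $I_n=\sum_{i=1}^n c_{i,j}M^{-ij}$ with $|c_{i,j}|\leq\binom ni$. Average these identities over $j=1,\dots,N$. The coefficient of $M^{-k}$ is $\kappa_k=\frac1N\sum_{ij=k}c_{i,j}$, and each $i$ occurs at most once in this sum.
\end{proof}

\begin{defn}
A \emph{maneuver} of length $\tau$ and \emph{effect} $d\in\R^n$ is a controller, used on $[0,\tau)$, such that $\int_0^\tau e^{-At}(Bu+Cw)\,dt=d$ for every $w$.
\end{defn}

\begin{lem}\label{lem:local}
If $\rank(\cC(A,Z))=n$, there is $\varepsilon>0$ such that every $d$ with $\|d\|\leq\varepsilon$ is the effect of a memoryless maneuver of length $1$.
\end{lem}
\begin{proof}
Kalman's Gramian $G:=\int_0^1e^{-At}ZZ^\top e^{-A^\top t}dt$ is invertible. Indeed, $v^\top Gv=0$ gives $v^\top e^{-At}Z=0$ on $[0,1]$, and the derivatives at $t=0$ give $v^\top\cC(A,Z)=0$. For small $d$, the signal $z(t):=ZZ^\top e^{-A^\top t}G^{-1}d$ stays in $\cZ$ on $[0,1]$. Then $u(t):=\rho\big(z(t)-Cw(t)\big)$ yields $Bu+Cw=z$, and has effect $d$.
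\end{proof}

\begin{thm}[Resilient stabilizability condition {\cite[Theorem~4]{BO}}]\label{thm:stab}
In setting (H), system \eqref{eq:sys} is resiliently stabilizable if and only if $\rank(\cC(A,Z))=n$, $Re(\lambda(A))\leq0$, and \eqref{eq:eig} holds.
\end{thm}
\begin{proof}
\emph{Sufficiency.} Apply Lemma~\ref{lem:avg} with $M=e^A$ and $N\geq2^n\|x_0\|/\varepsilon$. By Lemma~\ref{lem:local} we can run in succession maneuvers of length $1$ with effects $0,-\kappa_1x_0,\dots,-\kappa_{nN}x_0$. At $T=nN+1$, formula \eqref{eq:voc} gives
\[
e^{-AT}x(T)=x_0-\sum_{k=1}^{nN}\kappa_ke^{-Ak}x_0=0 .
\]

\emph{Necessity of the eigenvalue condition.} Let $v\in\mathbb{C}^n\setminus\{0\}$ satisfy $v^\top A=\lambda v^\top$, and let $\beta$ bound $|v^\top(Bu+Cw)|$ on $\cU\times\cW$. If $Re(\lambda)>0$ and $x(T)=0$, then \eqref{eq:voc} gives $|v^\top x_0|\leq\beta/Re(\lambda)$. This fails for some $x_0$.

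\emph{Necessity of the rank condition.} Let $\sigma$ steer $x_0$ to $0$ at time $T$. Put $f(t,a):=B\sigma(t,a)+Ca$ and $z(t):=f(t,0)$. For a vertex $a$ of $\cW$, compare the input $w=0$ with the input equal to $a$ before time $s$ and to $0$ afterwards. Both give $x(T)=0$, so
\[
\int_0^se^{-At}\big(f(t,a)-z(t)\big)\,dt=0\qquad\text{for all}\ s\in[0,T].
\]
Differentiate in $s$. For almost every $t\in[0,T]$ we get $z(t)-Ca=B\sigma(t,a)\in B\cU$ at all $2^p$ vertices, and thus $z(t)\in\cZ$ by convexity. Therefore $x_0=-\int_0^Te^{-At}z(t)\,dt\in\cV$. Since $x_0$ is arbitrary, $\cV=\R^n$.
\end{proof}

The proof also shows that the origin is reached by time $1+n\lceil2^n\|x_0\|/\varepsilon\rceil$.

\section{Resilient Reachability}\label{sec:reach}

To reach other targets, we use the same maneuvers in the opposite order.

\begin{thm}[Resilience condition {\cite[Theorem~6]{BO}}]\label{thm:res}
In setting (H), system \eqref{eq:sys} is resilient if and only if $\rank(\cC(A,Z))=n$, $Re(\lambda(A))=0$, and \eqref{eq:eig} holds.
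\end{thm}
\begin{proof}
\emph{Sufficiency.} First steer $x_0$ to $0$ by Theorem~\ref{thm:stab}. Apply Lemma~\ref{lem:avg} with $M=e^{-A}$ and $N\geq2^n\|x_{tg}\|/\varepsilon$, and run maneuvers of length $1$ with effects $\kappa_{nN}x_{tg},\dots,\kappa_1x_{tg}$. The one with index $k$ starts $k$ time units before the end, so the final state is $\sum_k\kappa_ke^{Ak}x_{tg}=x_{tg}$.

\emph{Necessity.} By Theorem~\ref{thm:stab}, we only need to exclude an eigenvalue with $Re(\lambda)<0$. With $v$ and $\beta$ as above, every trajectory from $x_0=0$ would satisfy $|v^\top x(T)|\leq\beta/|Re(\lambda)|$, so some targets would be out of reach.
\end{proof}

The short proof is complete, and Problem~\ref{prob:main} is solved.

\section{Variable Arrival Times}\label{sec:free}

We turn to Problem~\ref{prob:other}. The controllers built above are admissible in all three settings, and the bounds that give the eigenvalue conditions hold along every trajectory. Only the necessity of the rank condition depends on the setting.

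\begin{defn}
A vector $v\in\R^n$ is \emph{vulnerable} if $\|B^\top v\|_1\leq\|C^\top v\|_1$. The set of vulnerable vectors is $\cK$.
\end{defn}

For $v\in\cK$, choose a vertex $a_v$ of $\cW$ with $v^\top Ca_v=\|C^\top v\|_1$. The undesirable input then decides the sign of the total input along $v$:
\begin{equation}\label{eq:sign}
v^\top(Bu+Ca_v)\geq0\quad\text{and}\quad v^\top(Bu-Ca_v)\leq0\qquad\text{for all}\ u\in\cU .
\end{equation}

The next proof uses Sard's theorem \cite{Sard} in dimension one: the critical values of a real $C^1$ function on an open subset of $\R$ form a set of measure zero.

\begin{thm}\label{thm:free}
Theorems~\ref{thm:stab} and~\ref{thm:res} also hold in setting (M).
\end{thm}
\begin{proof}
Let $\sigma$ steer $x_0$ to $0$. We must show that $x_0\in\cV$. Put $f(t,a):=B\sigma(t,a)+Ca$. Call $h$ a \emph{mixed input} if $h(t)=\sum_a\theta_a(t)f(t,a)$, with measurable convex weights indexed by the vertices of $\cW$. Let $x_h$ solve $\dot x=Ax+h$ from $x_0$. By Lemma~\ref{lem:mixed} of Appendix~\ref{apx}, every $x_h$ vanishes at some time. Let $\tau$ be the infimum of all these times over all mixed inputs.

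Fix a mixed input $h$ and $v\in\cK$. We claim that $v^\top h=0$ almost everywhere on $[0,\tau)$. By \eqref{eq:sign}, a suitable combination of $f(t,a_v)$ and $f(t,-a_v)$ is a mixed input $g$ with $v^\top g\equiv0$. Let $\delta:=x_h-x_g$, fix $r\in[0,\tau)$, and set
\[
\varphi(t):=v^\top x_g(t),\qquad q(t):=v^\top e^{A(t-r)}\delta(r).
\]
Then $\varphi$ is $C^1$ with $\dot\varphi=v^\top Ax_g$. For each $\alpha\in[0,1]$, the input equal to $(1-\alpha)g+\alpha h$ before time $r$ and to $g$ afterwards is mixed. Its trajectory vanishes at some $T_\alpha\geq\tau>r$, so
\begin{equation}\label{eq:hit}
x_g(T_\alpha)+\alpha e^{A(T_\alpha-r)}\delta(r)=0 .
\end{equation}
Multiplying by $v^\top$ and by $v^\top A$ gives $\varphi+\alpha q=\dot\varphi+\alpha\dot q=0$ at $T_\alpha$.

Suppose that $q\not\equiv0$. Then $\delta(r)\neq0$, so $\alpha\mapsto T_\alpha$ is injective by \eqref{eq:hit}. As $q$ is analytic, $q(T_\alpha)=0$ for only countably many $\alpha$. Every other $\alpha\in[0,1]$ is a critical value of $-\varphi/q$, which contradicts Sard's theorem. Hence $q(r)=\dot q(r)=0$, that is, $v^\top\delta(r)=v^\top A\delta(r)=0$. This holds for all $r<\tau$, so $v^\top h=v^\top(\dot\delta-A\delta)=0$ almost everywhere on $[0,\tau)$, as claimed.

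Finitely many vulnerable vectors span $\Span(\cK)$. Thus $h(t)\in\cK^\perp$ almost everywhere on $[0,\tau)$, and $\cK^\perp\subseteq\cV$ by Lemma~\ref{lem:poly}. If $x_h(T)=0$, the distance from $x_0=-\int_0^Te^{-At}h(t)\,dt$ to $\cV$ is therefore at most $\int_\tau^T\|e^{-At}h(t)\|\,dt$. Mixed inputs are uniformly bounded, and $h$ can be chosen with $T$ arbitrarily close to $\tau$. Hence $x_0\in\cV$.
\end{proof}

\section{Controllers with Memory}\label{sec:memory}

A controller with memory can let $w$ act for a while and repair the damage later. This can make the rank condition unnecessary.

\begin{prop}\label{prop:counter}
The system
\[
\dot x_1=x_3+u_1+w,\qquad\dot x_2=x_3+u_2+w,\qquad\dot x_3=u_3
\]
is resiliently stabilizable in setting (C), although $\rank(\cC(A,Z))=2<3$.
\end{prop}
\begin{proof}
Here $\cZ=\{0\}\times\{0\}\times[-1,1]$, so $\cV=\{x:x_1=x_2\}$. First apply $u_2=-u_1=\sign(x_1(0)-x_2(0))$ and $u_3=0$. Whatever $w$ is, $x_1=x_2$ at time $|x_1(0)-x_2(0)|/2$, and the state at that time is known from the past of $w$. From then on apply $u_1=u_2=-w$. This preserves $x_1=x_2$ and leaves the double integrator $\dot x_1=x_3$, $\dot x_3=u_3$, which $u_3\in[-1,1]$ steers to $0$ from any known state.
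\end{proof}

The correct condition is expressed with vulnerable vectors.

\begin{thm}[Conditions with memory]\label{thm:memory}
In setting (C), system \eqref{eq:sys} is resiliently stabilizable (resp.\ resilient) if and only if $Re(\lambda(A))\leq0$ (resp.\ $Re(\lambda(A))=0$) and no nonzero $A^\top$-invariant subspace is spanned by vulnerable vectors.
\end{thm}
\begin{proof}
\emph{Necessity.} The eigenvalue conditions have already been established. Let nonzero $v_1,\dots,v_k\in\cK$ span an $A^\top$-invariant subspace, and put $\xi_i:=v_i^\top x$. By invariance there is $L>0$ with $|v_i^\top Ax|\leq L\|\xi\|_\infty$ for all $i$ and $x$. Take $x_0$ with $\xi(0)\neq0$ and any causal controller. We build $w$ interval by interval from $t_0=0$, which causality permits.

At time $t_j$, let $r_j:=\|\xi(t_j)\|_\infty>0$ and pick $i$ with $|\xi_i(t_j)|=r_j$. Hold $w=\sign(\xi_i(t_j))\,a_{v_i}$ until the first time $t_{j+1}$ at which either $\|\xi\|_\infty=2r_j$ or a duration $1/(4L)$ has elapsed. By \eqref{eq:sign}, $\sign(\xi_i(t_j))\,\dot\xi_i\geq-2Lr_j$ on $[t_j,t_{j+1}]$, so $|\xi_i|\geq r_j/2$ there. If the $t_j$ were bounded, all but finitely many steps would double $r_j$. This is impossible, because the state is bounded on bounded time intervals. Thus $w$ is defined on $[0,\infty)$ and $x$ never vanishes.

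\emph{Sufficiency.} Since $\R^n$ is invariant, $\cK$ does not span it. Lemma~\ref{lem:poly} then gives $\cZ\neq\emptyset$, so $0\in\cZ$, and the controller can \emph{wait} by applying $u=\rho(-Cw)$.

Let $\cD_T$ be the set of effects of causal maneuvers of length $T$. It is convex because $\cU$ is. It is symmetric because a controller $w\mapsto u[w]$ can be replaced by $w\mapsto-u[-w]$. Waiting after or before a maneuver shows that $\cD_{T+s}$ contains $\cD_T$ and $e^{-As}\cD_T$ for $s\geq0$. Hence $\cE:=\Span\big(\bigcup_T\cD_T\big)$ is invariant under $A$. Moreover, some $\cD_\tau$ contains a basis of $\cE$, and so a neighborhood of $0$ in $\cE$. By Lemma~\ref{lem:avg} with $M=e^{A\tau}$, successive maneuvers of length $\tau$ with effects $0,\kappa_1d,\dots,\kappa_{nN}d$ have total effect $d$. Therefore
\begin{equation}\label{eq:bounded}
\text{every bounded subset of $\cE$ is contained in some $\cD_T$.}
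\end{equation}

Suppose that $\cE\neq\R^n$. Then $\cE^\perp$ is nonzero and $A^\top$-invariant, so it contains some $z\neq0$ orthogonal to $\cK\cap\cE^\perp$. Let $P$ be the orthogonal projection onto $\cE^\perp$. By Lemma~\ref{lem:poly} we may scale $z$ so that $P(z-Cw)\in PB\cU$ for all $w\in\cW$. A continuous right inverse of $PB:\cU\to PB\cU$ then gives a memoryless controller with $Bu+Cw-z\in\cE$. Running it until time $s>0$ yields
\[
\int_0^se^{-At}(Bu+Cw)\,dt=d_s+b,\qquad d_s:=\int_0^se^{-At}z\,dt .
\]
The error $b$ is known at time $s$ and lies in a bounded subset of $\cE$ that does not depend on $w$. By \eqref{eq:bounded}, we can follow with a maneuver of effect $-e^{As}b$ whose length does not depend on $w$. The whole is a causal maneuver of effect $d_s$. Thus $d_s\in\cE$ for all $s>0$, and $z=\lim_{s\to0}d_s/s\in\cE$, a contradiction.

Hence $\cD_\tau$ is a neighborhood of $0$ in $\R^n$. The sufficiency proofs of Theorems~\ref{thm:stab} and~\ref{thm:res} now apply, with maneuvers of length $\tau$ and $M=e^{\pm A\tau}$.
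\end{proof}

The system of Proposition~\ref{prop:counter} is even resilient in setting (C). Its matrix $A$ is nilpotent, and $\cK=\{v:v_3=0,\ v_1v_2\geq0\}$. For nonzero $v\in\cK$, the vector $A^\top v=(0,0,v_1+v_2)^\top$ lies outside $\Span(\cK)$, so Theorem~\ref{thm:memory} applies. This system thus contradicts the literal reading of both Theorem~4 and Theorem~6 of \cite{BO}.

The discrepancy disappears when $\dim(\cZ)=\rank(B)$, as assumed in Corollaries~1--3 of \cite{BO}. In that case $\Span(\cZ)=\Image(B)\supseteq\Image(C)$, so $Bu+Cw$ always lies in $\cV$. By \eqref{eq:voc}, the rank condition is then necessary in every setting.

\section{Conclusion and Future Work}

For memoryless controllers, the resilience conditions of \cite{BO} hold whether or not the arrival time is fixed. For a fixed arrival time, they follow from one averaged Cayley--Hamilton identity, one Gramian and one differentiation. For controllers with memory, the rank and eigenvector conditions must be replaced by the subspace condition of Theorem~\ref{thm:memory}. We have not addressed the quantitative resilience of \cite{BO}. It would be interesting to know how much time memory can save when both kinds of controller succeed.

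\appendix
\section{Supporting Lemmata}\label{apx}

These two lemmata are used only in Sections~\ref{sec:free} and~\ref{sec:memory}.

\begin{lem}\label{lem:poly}
Let $\cE\subseteq\R^n$ be a subspace, and let $z\notin\cE$ be orthogonal to $\cK\cap\cE^\perp$. Then there is $\varepsilon>0$ such that $\varepsilon z-Cw\in B\cU\oplus\cE$ for all $w\in\cW$. In particular, $\cK^\perp\subseteq\Span(\cZ)$.
\end{lem}
\begin{proof}
Let $\gamma(v):=\|B^\top v\|_1-\|C^\top v\|_1$. By assumption, $\gamma(v)>0$ for every $v\in\cE^\perp$ with $v^\top z\neq0$. These vectors are dense in $\cE^\perp$ because $z\notin\cE$, so $\gamma\geq0$ on $\cE^\perp$. The polyhedron $B\cU\oplus\cE$ is described by finitely many inequalities $v_j^\top y\leq\|B^\top v_j\|_1$ with $v_j\in\cE^\perp$. The conclusion amounts to $\varepsilon v_j^\top z\leq\gamma(v_j)$ for all $j$, which holds for small $\varepsilon$. The last assertion is the case $\cE=\{0\}$.
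\end{proof}

The second lemma is a bang-bang argument based on Lyapunov's convexity theorem, in the following form \cite[Chapter~16]{Cesari}. Let $g_1,\dots,g_k$ be integrable $\R^n$-valued functions on a bounded interval $J$, and let $\theta_1,\dots,\theta_k\geq0$ be measurable with sum $1$. Then $J$ has a measurable partition $J_1,\dots,J_k$ with $\int_J\sum_i\theta_ig_i=\sum_i\int_{J_i}g_i$.

\begin{lem}\label{lem:mixed}
Let $\sigma$ steer $x_0$ to $0$ in setting (M). With the notation of the proof of Theorem~\ref{thm:free}, the trajectory $x_h$ of every mixed input $h$ vanishes at some time.
\end{lem}
\begin{proof}
Suppose that $y(t):=e^{-At}x_h(t)$ never vanishes, and let $\beta$ bound $\|f\|$. Since $\|y\|$ has a positive minimum on each compact interval, there are times $0=t_0<t_1<\cdots$ tending to infinity with $\beta\int_{t_k}^{t_{k+1}}\|e^{-At}\|\,dt<\|y(t_k)\|$. Apply Lyapunov's theorem to the functions $e^{-At}f(t,a)$ on each $[t_k,t_{k+1})$. This gives a vertex-valued input $w$ whose trajectory satisfies $e^{-At_k}x(t_k)=y(t_k)$ for all $k$. On $[t_k,t_{k+1}]$ we then have $\|e^{-At}x(t)-y(t_k)\|<\|y(t_k)\|$. So $x$ never vanishes, contrary to the assumption on $\sigma$.
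\end{proof}

\begin{thebibliography}{99}

\bibitem{Network}
J.-B. Bouvier, S.~P. Nandanoori, and M.~Ornik.
\newblock Losing control of your network? Try resilience theory.
\newblock arXiv:2306.16588, 2023.

\bibitem{BO}
J.-B. Bouvier and M.~Ornik.
\newblock Resilience of linear systems to partial loss of control authority.
\newblock arXiv:2209.08034, 2022.

\bibitem{Brammer}
R.~F. Brammer.
\newblock Controllability in linear autonomous systems with positive controllers.
\newblock {\em SIAM Journal on Control}, 10(2):339--353, 1972.

\bibitem{Cesari}
L.~Cesari.
\newblock {\em Optimization---Theory and Applications}.
\newblock Springer, 1983.

\bibitem{Hajek}
O.~H\'ajek.
\newblock Duality for differential games and optimal control.
\newblock {\em Mathematical Systems Theory}, 8(1):1--7, 1974.

\bibitem{LeeMarkus}
E.~B. Lee and L.~Markus.
\newblock {\em Foundations of Optimal Control Theory}.
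\newblock Wiley, 1967.

\bibitem{Pontryagin}
L.~S. Pontryagin.
\newblock On linear differential games 1, 2.
\newblock {\em Doklady Akademii Nauk SSSR}, 174 and 175, 1967.

\bibitem{Sard}
A.~Sard.
\newblock The measure of the critical values of differentiable maps.
\newblock {\em Bulletin of the American Mathematical Society}, 48:883--890, 1942.

\bibitem{Shaping}
N.~C. Singer and W.~P. Seering.
\newblock Preshaping command inputs to reduce system vibration.
\newblock {\em Journal of Dynamic Systems, Measurement, and Control}, 112(1):76--82, 1990.

\bibitem{Sontag84}
E.~D. Sontag.
\newblock An algebraic approach to bounded controllability of linear systems.
\newblock {\em International Journal of Control}, 39(1):181--188, 1984.

\bibitem{SontagBook}
E.~D. Sontag.
\newblock {\em Mathematical Control Theory}.
\newblock Springer, second edition, 1998.

\bibitem{Subbotin}
A.~I. Subbotin.
\newblock On the isochronous and stroboscopic capture in differential games.
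\newblock {\em Journal of Optimization Theory and Applications}, 37:115--119, 1982.

\end{thebibliography}

\end{document}
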